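# The Optimal Size of Bounded-Pitch Linear Relaxations for Set Covering

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bienstock and Zuckerberg proved that, for fixed $k$, an $m\times n$ set-covering problem has a lifted linear relaxation of size $(m+n)^{g(k)}$ that satisfies every valid inequality of pitch at most $k$. We show that for $k\ge2$ the best possible exponent is $2k-1$, by proving a lower bound that matches the smallest known construction. More precisely, let $n^\kappa\le m\le n$ with $\kappa>0$ fixed. The worst-case size of a linear formulation that satisfies these inequalities up to a fixed factor $\rho\in(1/k,1]$ is $\Theta(m^{t-1}n^t)$, where $t=\lceil\rho k\rceil$. In the same range, the same formula with $t=\lceil1/\varepsilon\rceil$ gives the size needed to satisfy all rank-one Chvátal–Gomory cuts up to a factor $1/(1+\varepsilon)$, for fixed $0<\varepsilon<1$.

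## 1 Introduction

Let $A$ be an $m\times n$ 0-1 matrix with no zero row, and let $e$ be the all-ones vector. We study linear relaxations of the set-covering problem

$$\min\{c^Tx : x\in\mathcal F\},\qquad \mathcal F=\{x\in\{0,1\}^n : Ax\ge e\}.$$

The valid inequalities $a^Tx\ge a_0$ considered in this paper have $a\ge0$ and $a_0>0$. The *pitch* of such an inequality is the least $\pi$ for which its $\pi$ smallest positive coefficients add up to at least $a_0$. In particular, an integral inequality with $a_0\le k$ has pitch at most $k$.

By a *formulation* we mean a system of linear inequalities and equations, in $x$ and additional variables, whose projection to $x$-space contains $\mathcal F$. Its *size* is the number of inequalities. It *implies $a^Tx\ge a_0$ up to the factor $\rho$* if $a^Tx\ge\rho a_0$ holds on the projection.

The main theorem of Bienstock and Zuckerberg [BZ04, Theorem 1.2] gives, for each fixed $k$, a formulation of size $(m+n)^{g(k)}$ that implies all valid inequalities of pitch at most $k$. Their exponent grows at least quadratically in $k$. Mastrolilli [M20] simplified the construction, and Fiorini, Huynh and Weltge [FHW21] reduced the size to $2n(mn)^k$. The smallest construction we know of is in [BZ18]; for $m\le n$ its size is $O(m^{k-1}n^k)$. We prove that this cannot be improved, and so obtain the sharp form of the theorem.

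**Theorem 1.1** *Fix an integer $k\ge2$. The least real number $g$ such that every $m\times n$ set-covering problem has a formulation of size $O((m+n)^g)$ implying all valid inequalities of pitch at most $k$ is*

$$g=2k-1.$$

*The answer is the same if only the valid inequalities with $a_0,a_1,\dots,a_n\in\{0,1,\dots,k\}$ have to be implied.*

This follows from a finer statement, which separates the roles of $m$ and $n$ and allows approximation.

**Theorem 1.2** *Fix integers $2\le t\le k$ and real numbers $\rho,\kappa$ with $(t-1)/k<\rho\le t/k$ and $0<\kappa\le1$.*

*(a) Every $m\times n$ problem has a formulation that implies all valid inequalities of pitch at most $k$ up to the factor $t/k$. It has $O((mn)^{t-1}(m+n))$ variables and constraints, has coefficients in $\{0,\pm1\}$, and can be written down in polynomial time.*

*(b) For all large $n$ and all $m$ with $n^\kappa\le m\le n$, there is an $m\times n$ problem with the following property. Any formulation that implies, up to the factor $\rho$, all valid inequalities $a^Tx\ge k$ with $a\in\{0,\dots,k\}^n$ has size $\Omega(m^{t-1}n^t)$.*

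*Thus, in this range of $m$, the worst-case size needed for the factor $\rho$ is $\Theta(m^{t-1}n^t)$. The implicit constants depend only on $k$, $\rho$ and $\kappa$.*

Part (a) uses the known construction with a slightly extended analysis. The main contribution is part (b). It loses no logarithmic factor, and it assumes nothing about the coefficients, symmetry or computability of the formulation. As a function of $\rho$, the optimal size is a step function that jumps by a factor of order $mn$ at each of $2/k,\dots,(k-1)/k$.

An important use of bounded-pitch inequalities is to approximate Chvátal–Gomory closures [BZ06]. A *rank-one Chvátal–Gomory cut* of the system $Ax\ge e$, $x\ge0$ is an inequality $\lceil\lambda^TA\rceil x\ge\lceil\lambda^Te\rceil$ with $\lambda\ge0$. Formulations of size $(mn)^{O(1/\varepsilon)}$ are known to imply all these cuts up to the factor $1/(1+\varepsilon)$ [FHW21]. Here too we find the exact order of growth.

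**Theorem 1.3** *Fix $0<\varepsilon<1$ and $0<\kappa\le1$, and let $t=\lceil1/\varepsilon\rceil$. For $n^\kappa\le m\le n$, the worst-case size of a smallest formulation implying all rank-one Chvátal–Gomory cuts up to the factor $1/(1+\varepsilon)$ is $\Theta(m^{t-1}n^t)$.*

The closest earlier lower bound known to us is due to Sinha [S18]. Building on Rothvoss [R17], he showed that $(1+\varepsilon)$-approximations of the matching polytope need size $n^{\Omega(1/\varepsilon)}$ for fixed $\varepsilon$; see [EFRW26] for the connection with closures of packing problems. That bound leaves the constant in the exponent undetermined. When the pitch is unrestricted, exponential lower bounds are known already for vertex cover [PP26].

Section 2 reviews the earlier work that we need and proves Theorem 1.2(a). Section 3 reduces the lower bounds to a question about matrices of constant size, which is answered in Section 4.

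## 2 Background

We write $[n]=\{1,\dots,n\}$, and $A_i$ for the support of row $i$ of $A$.

### 2.1 The disjunctive construction

The formulations in [FHW21] and [BZ18] branch repeatedly on which variable covers a given row. Up to minor details, they can be described by the following convex cones. Let

$$K_1=\{(x_0,x) : 0\le x\le x_0e,\ Ax\ge x_0e\}.$$

For $j\ge2$, let $K_j$ consist of the vectors $(x_0,x)$ that have, for every row $i$, a decomposition

$$(x_0,x)=\sum_{l\in A_i}(y^{il}_0,y^{il}),\qquad (y^{il}_0,y^{il})\in K_{j-1},\qquad y^{il}_l=y^{il}_0. \tag{1}$$

By induction, $K_j\subseteq K_1$, and $(1,x)\in K_j$ for all $x\in\mathcal F$. The number $T_j$ of constraints describing $K_j$ satisfies $T_1=m+2n$ and $T_j\le mn(T_{j-1}+3)$. Hence $T_j=O((mn)^{j-1}(m+n))$, and the same bound holds for the number of variables.

The case $j=k$ of the next lemma is the argument of [FHW21] and [BZ18]. Their induction extends to $j<k$.

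**Lemma 2.1** *Let $1\le j\le k$, and let $a^Tx\ge a_0$ be valid and of pitch at most $k$. Then $a^Tx\ge(j/k)a_0x_0$ on $K_j$.*

*Proof.* Fewer than $k$ of the positive coefficients are smaller than $a_0/k$. So the indicator vector of $\{l:a_l<a_0/k\}$ violates the inequality and is not in $\mathcal F$. Thus some row $i$ has $a_l\ge a_0/k$ for all $l\in A_i$. This settles the case $j=1$.

Let $j\ge2$, and consider the term $(y_0,y)$ with index $l$ in the decomposition (1) for this row. The inequality $\sum_{l'\ne l}a_{l'}x_{l'}\ge a_0-a_l$ is valid. Either its right-hand side is nonpositive, or its pitch is at most $k-1$ and induction applies. In both cases

$$a^Ty\ \ge\ \Big(a_l+\frac{j-1}{k-1}(a_0-a_l)\Big)y_0\ \ge\ \frac jk\,a_0y_0,$$

where the last step uses $a_l\ge a_0/k$ and $j\le k$. Now sum over $l\in A_i$. ■

Setting $x_0=1$ in the description of $K_t$ proves Theorem 1.2(a).

### 2.2 Factorizations and rectangles

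Yannakakis [Y91] related formulations to nonnegative factorizations of slack matrices, and [BFPS15] extended this to approximations. We use the hyperplane separation form of the resulting bound, which [R17] attributes to Fiorini.

**Lemma 2.2** *Let $U,V$ be finite sets. Suppose a formulation of size $T$ implies the inequalities $(a^u)^Tx\ge\theta$, $u\in U$. Let $x^v\in\mathcal F$ for $v\in V$, and suppose that all slacks $\sigma(u,v)=(a^u)^Tx^v-\theta$ are at most $F$. If a function $W:U\times V\to\mathbb R$ has sum at most $\Delta$ on every rectangle $U'\times V'\subseteq U\times V$, then*

$$\sum_{u,v}W(u,v)\sigma(u,v)\le(T+1)F\Delta.$$

*Proof.* By Farkas' lemma, on the feasible region of the formulation each function $(a^u)^Tx-\theta$ is a nonnegative combination of the constant $1$ and the slacks of the $T$ inequalities. Evaluating at a lifting of each $x^v$ expresses $\sigma$ as a sum of $T+1$ nonnegative matrices of rank at most one. Each of these has the form $F\phi\psi^T$ with $\phi\in[0,1]^U$ and $\psi\in[0,1]^V$. The bilinear function $\phi^TW\psi$ is maximized at 0-1 vectors, so it is at most $\Delta$. ■

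### 2.3 Sunflowers

A set of $\ell$ tuples in $[M]^q$ is a *sunflower with $\ell$ petals and core $I$* if the tuples agree in the coordinates in $I$ and are pairwise different in each other coordinate. A single tuple is a sunflower with empty core. A *fiber of order $d$* is the set of all tuples having prescribed values in some $d$ coordinates. The following is the argument of Erdős and Rado [ER60], stopped after $d$ steps.

**Lemma 2.3** *Let $d\le q$. If $U'\subseteq[M]^q$ contains no sunflower with $\ell$ petals and core of size less than $d$, then $U'$ is covered by at most $(q\ell)^d$ fibers of order $d$. In particular, $|U'|\le(q\ell/M)^dM^q$.*

*Proof.* In a fiber of order $j<d$, choose a maximal set of members of $U'$ that are pairwise different in every free coordinate. It has fewer than $\ell$ members. Every member of $U'$ in the fiber agrees with one of them in some free coordinate. So this part of $U'$ is covered by at most $q\ell$ fibers of order $j+1$. Apply this for $j=0,\dots,d-1$. ■

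We also use Hoeffding's inequality [H63]: a sum of $\ell$ independent random variables in $[-1,1]$ exceeds its mean by $\eta\ell$ or more with probability at most $\exp(-\eta^2\ell/2)$.

## 3 New results

One way to bound the size of formulations is to show that a small formulation would express some fixed function as a sum of nonnegative functions of few variables. This approach was developed in [CLRS16], [LRS15], [GLMWZ16] and [KMR17], and sunflowers were used for a related purpose in [LMMPZ22]. We need a version that accounts for rows and columns separately and loses only a constant factor.

### 3.1 Preliminaries

Let $G$ be a set of $q$ *points*. A *weight function* is a map $\alpha:2^G\to\mathbb Z_+$ such that

$$\alpha(\emptyset)=0,\qquad \alpha(B\cup B')\le\alpha(B)+\alpha(B').$$

Suppose that $q$ rows of $A$ are chosen and labelled by the points. Let $\tau_j\subseteq G$ be the set of chosen rows in which column $j$ has a 1. By subadditivity,

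$$\sum_{j=1}^n\alpha(\tau_j)\,x_j\ \ge\ \alpha(G) \tag{2}$$

is valid for $\mathcal F$.

A *pattern* is a 0-1 matrix $z$ with rows indexed by $G$ and columns indexed by $[s]$. We identify its column $j$ with a set $z_j\subseteq G$. The pattern is a *cover* if the union of its columns is $G$. Given $0\le\theta\le\alpha(G)$, define

$$f(z)=\sum_{j=1}^s\alpha(z_j)+\sum_{p\notin z_1\cup\dots\cup z_s}\alpha(\{p\})-\theta. \tag{3}$$

This function is nonnegative. On covers the second sum is empty.

Fix integers $r\ge1$ and $D\ge r+1$.

**Definition 3.1** *A* cross *is a pair $\chi=(I,J)$ with $I\subseteq G$ and $J\subseteq[s]$. Its entries are the positions $(p,j)$ with $p\in I$ or $j\in J$. The cross is* small *if $|I|\le D$, $|J|\le D$, and at least one of $|I|<r$ and $|J|<r+1$ holds.*

**Definition 3.2** *A* certificate *for $f$ is a family of nonnegative functions $w_\chi$ on patterns, one for each small cross $\chi$, such that $w_\chi$ depends only on the entries of $\chi$ and*

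$$f(z)=\sum_\chi w_\chi(z)\quad\text{for every cover }z.$$

**Example 3.3** Suppose that $\theta=1$ and that $\alpha$ is positive on nonempty sets. For any point $p$ and any cover $z$,

$$f(z)=\Big(\sum_jz_{pj}-1\Big)^++\sum_j\big(\alpha(z_j)-z_{pj}\big).$$

This is a certificate in which each term depends on one row or on one column. It corresponds to deriving the bound $1$ from a covering constraint and nonnegativity.

### 3.2 Lifting to a random matrix

**Theorem 3.4** *Fix $r\ge1$ and $0<\kappa\le1$, and let $D=\lceil(2r+2)/\kappa\rceil$. Fix $G,s,\alpha,\theta$ with $q,s>D$, and suppose that $f$ has no certificate. Then for all large $n$ and all $n^\kappa\le m\le n$ there is an $m\times n$ matrix $A$ with the following property. Any formulation that implies $\sum_j\alpha(\tau_j)x_j\ge\theta$ for every labelled choice of $q$ rows has size $\Omega(m^rn^{r+1})$.*

The rest of this section proves the theorem. Implicit constants may depend on the fixed data, but not on $m$ or $n$.

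**A separating function.** A *subcube* of a cross is a set of patterns obtained by prescribing all entries of the cross. By hypothesis, the restriction of $f$ to covers lies outside the cone generated by the restricted indicator functions of subcubes of small crosses. So there is a function $W_0$, supported on covers, that has nonpositive sum on each such subcube and satisfies $\sum_zW_0(z)f(z)>0$.

Subtract a sufficiently small positive constant from $W_0$ at every pattern, and rescale. We obtain a function $W$ with values in $[-1,1]$ and constants $\eta,\mu>0$ such that:

- $W$ has average at most $-\eta$ on every subcube of a small cross;
- $Wf$ has average $\mu$ over all patterns.

**The matrix.** Put $M=\lfloor m/(2q)\rfloor$ and $N=\lfloor n/(2s)\rfloor$. Both are $\Omega(n^\kappa)$. Let $R$ be a uniformly random 0-1 matrix with row set $G\times[M]$ and column set $[s]\times[N]$.

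Let $U=[M]^G$ and $V=[N]^s$. A tuple $u\in U$ selects the rows $(p,u_p)$, and a tuple $v\in V$ selects the columns $(j,v_j)$. The selected submatrix is a pattern $R[u,v]$. For $X\subseteq U$ and $Y\subseteq V$ write

$$W(X,Y)=\sum_{u\in X,\,v\in Y}W(R[u,v]).$$

Let $\ell^*$ be the least power of two that is at least $(\log n)^2$, and put

$$\delta(\ell)=\exp(-\eta^2\ell/2)+n^{-\kappa/4}.$$

**Lemma 3.5** *With probability $1-o(1)$, all of the following hold.*

*(i) The average of $(Wf)(R[u,v])$ over $U\times V$ is at least $\mu/2$.*

*(ii) If $X\subseteq U$ and $Y\subseteq V$ are sunflowers with $\ell^*$ petals whose cores form a small cross, then $W(X,Y)\le0$.*

*(iii) Let $X\subseteq U$ be a sunflower with $\ell\le\ell^*$ petals and core of size less than $r$. In each fiber of $V$ of order $r+1$, the fraction of tuples $v$ with $W(X,\{v\})>0$ is at most $\delta(\ell)$.*

*(iv) Let $Y\subseteq V$ be a sunflower with $\ell\le\ell^*$ petals and core of size less than $r+1$. In each fiber of $U$ of order $r$, the fraction of tuples $u$ with $W(\{u\},Y)>0$ is at most $\delta(\ell)$.*

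*Proof.* Each $R[u,v]$ is a uniform pattern. Two such patterns are independent when their row tuples differ in every coordinate. Hence the average in (i) has mean $\mu$ and variance $O(1/M)$, and Chebyshev's inequality gives (i).

Now let $X,Y$ be sunflowers whose cores form a small cross $(I,J)$. Condition on all entries of $R$ in the rows selected by the core of $X$ and in the columns selected by the core of $Y$. Distinct patterns $R[u,v]$, $(u,v)\in X\times Y$, use disjoint sets of the remaining entries. So these patterns are conditionally independent, and each is uniform on a subcube of $(I,J)$. In particular, each $W(R[u,v])$ has conditional mean at most $-\eta$.

It follows that (ii) fails for a given pair with probability at most $\exp(-\eta^2(\ell^*)^2/2)$. There are $\exp(O(\ell^*\log n))$ pairs, so a union bound proves (ii).

For (iii), partition the fiber into orbits under adding $1$ modulo $N$ to all its free coordinates at once. Each orbit $Y$ is a sunflower with $N$ petals and core of size $r+1$, and the cores of $X$ and $Y$ form a small cross. Under the conditioning above, the events $W(X,\{v\})>0$ for $v\in Y$ are independent. Each has probability at most $\exp(-\eta^2\ell/2)$. So the probability that more than $\delta(\ell)N$ of them occur is at most

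$$\exp(-Nn^{-\kappa/2}/2)=\exp(-\Omega(n^{\kappa/2})).$$

There are only $\exp(O(\log^3n))$ choices of $X$, the fiber and the orbit. This proves (iii), and (iv) follows by exchanging rows and columns. ■

Fix a matrix $R$ with these four properties.

**Lemma 3.6** *For all $U'\subseteq U$ and $V'\subseteq V$,*

$$\frac{W(U',V')}{|U||V|}\le O\big(M^{-r}N^{-r-1}\big).$$

*Proof.* Remove from $U'$, one at a time, sunflowers with cores of size less than $r$. First remove sunflowers with $\ell^*$ petals for as long as possible, then those with $\ell^*/2$ petals, and so on down to one petal. This exhausts $U'$. Let $U_\ell$ be the union of the removed sunflowers with $\ell$ petals. Partition $V'$ into sets $V_\ell$ in the same way, using cores of size less than $r+1$.

Consider first $U_{\ell^*}\times V'$. For this rectangle we decompose $V'$ afresh, removing sunflowers with $\ell^*$ petals and cores of size at most $D$ for as long as possible. By (ii), the removed tuples make a nonpositive total contribution to $W(U_{\ell^*},V')$. By Lemma 2.3, the remainder has at most $(s\ell^*/N)^{D+1}|V|$ members. Since $|W|\le1$,

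$$\frac{W(U_{\ell^*},V')}{|U||V|}\le\Big(\frac{s\ell^*}{N}\Big)^{D+1}.$$

The symmetric argument gives

$$\frac{W(U'\setminus U_{\ell^*},V_{\ell^*})}{|U||V|}\le\Big(\frac{q\ell^*}{M}\Big)^{D+1}.$$

By the choice of $D$, both bounds are $o(n^{-2r-1})$, and hence $o(M^{-r}N^{-r-1})$.

There remain the rectangles $U_\ell\times V_{\ell'}$ with $\ell,\ell'<\ell^*$. The set $U_\ell$ contains no sunflower with $2\ell$ petals and core of size less than $r$. By Lemma 2.3 it is covered by at most $(2q\ell)^r$ fibers of order $r$. Likewise, $V_{\ell'}$ is covered by at most $(2s\ell')^{r+1}$ fibers of order $r+1$.

Suppose that $\ell\ge\ell'$. For each sunflower $X$ in the decomposition of $U_\ell$, property (iii) gives

$$W(X,V_{\ell'})\le|X|\cdot\big|\{v\in V_{\ell'}:W(X,\{v\})>0\}\big|\le|X|\,\delta(\ell)\Big(\frac{2s\ell'}{N}\Big)^{r+1}|V|.$$

Sum this over $X$. When $\ell<\ell'$, use (iv) in the same way. In both cases

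$$\frac{W(U_\ell,V_{\ell'})}{|U||V|}\le\Big(\frac{2q\ell}{M}\Big)^r\Big(\frac{2s\ell'}{N}\Big)^{r+1}\delta(\max\{\ell,\ell'\}).$$

At most $2j$ pairs $(\ell,\ell')$ have maximum $j$. So the sum of these bounds is

$$O\big(M^{-r}N^{-r-1}\big)\sum_{j\le\ell^*}j^{2r+2}\big(\exp(-\eta^2j/2)+n^{-\kappa/4}\big).$$

The last sum is $O(1)$, because $\ell^*=O(\log^2n)$. ■

*Proof of Theorem 3.4.* Let $A=[\,R\mid\mathrm{Id}\,]$. This matrix has $qM\le m$ rows and, since $m\le n$, it has $sN+qM\le n$ columns. Repeat rows and add zero columns to make it exactly $m\times n$.

Each $u\in U$ is a labelled choice of $q$ rows. Let $a^u$ be the coefficient vector of the corresponding inequality (2). For $v\in V$, let $x^v\in\mathcal F$ use the $s$ columns selected by $v$, together with the identity column of each row that they leave uncovered. By (3),

$$(a^u)^Tx^v-\theta=f(R[u,v]).$$

For a formulation of size $T$, Lemmas 2.2, 3.5(i) and 3.6 now give

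$$\mu/2\ \le\ (T+1)\cdot\max_zf(z)\cdot O\big(M^{-r}N^{-r-1}\big).$$

Hence $T=\Omega(m^rn^{r+1})$. ■

## 4 Main lower bounds

It remains to find weight functions for which no certificate exists when $\theta$ is slightly larger than $r$.

### 4.1 Superposition

Suppose that $f$ has a certificate. For a set $E$ of small crosses, write $w(E,z)=\sum_{\chi\in E}w_\chi(z)$. If $z$ is a cover, then $w(E,z)\le f(z)$.

We will work with a random *seed* $\omega$ that determines a cover $z(\omega)$ and a set $E(\omega)$ of small crosses. The *mass* of $E$ is $\mathbb E\,w(E(\omega),z(\omega))$. To bound it, we combine many covers into one while preserving most terms of the certificate. The resulting comparison between quadratic growth and linear slack is in the spirit of [R17].

**Lemma 4.1** *Let $\omega_1,\dots,\omega_\nu$ be seeds with the distribution of $\omega$, not necessarily independent. On the same probability space, let $z^*$ be a cover and let $E_i^*\subseteq E(\omega_i)$ for $1\le i\le\nu$. Suppose that*

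*(a) given $\omega_i$, each cross of $E(\omega_i)$ lies in $E_i^*$ with probability at least $1/2$;*

*(b) $z^*$ and $z(\omega_i)$ agree on every cross in $E_i^*$;*

*(c) the sets $E_i^*$ are pairwise disjoint.*

*Then the mass of $E$ is at most $2\,\mathbb Ef(z^*)/\nu$.*

*Proof.* By (c) and (b), $f(z^*)\ge\sum_iw(E_i^*,z^*)=\sum_iw(E_i^*,z(\omega_i))$. By (a), each term has expectation at least half the mass of $E$. ■

### 4.2 Applications to bounded pitch

Fix $k\ge r+1$ and let $h\ge k$. We call the elements of $[h]$ *colors*, and take as $G$ the set of all $(k-1)$-element sets of colors. For $B\subseteq G$ define

$$\alpha(B)=\min\{|\Gamma| : \Gamma\subseteq[h],\ \text{no point of }B\text{ contains }\Gamma\}. \tag{4}$$

If $\Gamma$ is feasible for $B$ and $\Gamma'$ is feasible for $B'$, then $\Gamma\cup\Gamma'$ is feasible for $B\cup B'$. Also $\alpha(\emptyset)=0$. So $\alpha$ is a weight function. Its values lie in $\{0,\dots,k\}$, and $\alpha(G)=k$.

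**Proposition 4.2** *Fix $r,D,k$ and $r<\theta\le k$. For all large $h$, with $s=(r+2)h$ and $\alpha$ as in (4), the function $f$ has no certificate.*

#### 4.2.1 Outline of the proof

We partition $G$ into sets $B_1,\dots,B_r$ of weight at most one and a remainder $B_{r+1}$. We then add a sparse redundant column $C$. This increases $f$ by $\alpha(C)$, and the certificate must account for the increase.

Superposition shows that almost all of the responsible mass obeys three rules:

- its crosses contain the column $C$;
- a cross that contains the column $B_i$ also contains a row in $B_i$;
- a cross that contains a row in $B_i$ also contains the columns $B_1,\dots,B_{i-1}$.

A small cross obeying these rules cannot contain the column $B_r$. It therefore usually fails to notice if we alter $B_r$ so that $C$ makes $B_{r+1}$ unnecessary. The altered cover has weight at most $r+\alpha(C)$, yet the certificate still gives it slack nearly $\alpha(C)$. So $\theta$ can barely exceed $r$.

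#### 4.2.2 Formal proof

Let $L$ and $\gamma\ge Dk$ be positive integers, and put $\zeta=4(r+2)^2k/L$. Choose them so that

$$\frac{Dk^2}{\gamma}+\zeta<\theta-r. \tag{5}$$

Let $h$ be large in terms of these constants, and suppose that a certificate exists. Split $[s]$ into $r+2$ blocks of $h$ positions, numbered $0,\dots,r+1$.

The seed consists of the following independent uniform choices: colors $c_1,\dots,c_r$; a set $S$ of $\gamma$ colors; and a position $b_i$ in block $i$ for each $0\le i\le r+1$. Define

$$P_i=\{p\in G:c_1,\dots,c_i\in p\}\quad(0\le i\le r),\qquad C=\{p\in G:p\cap S\ne\emptyset\},$$

$$B_i=P_{i-1}\setminus P_i\quad(1\le i\le r),\qquad B_{r+1}=P_r.$$

The sets $B_1,\dots,B_{r+1}$, some possibly empty, partition $G=P_0$. For $i\le r$ no point of $B_i$ contains $c_i$, so $\alpha(B_i)\le1$. Let $z$ be the cover with $C$ in position $b_0$, with $B_i$ in position $b_i$ for $1\le i\le r+1$, and with all other columns empty.

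We group the small crosses $(I,J)$ into the following classes, which may overlap.

| Class | Condition |
|---|---|
| $E_0$ | $b_0\notin J$ and $I\cap C=\emptyset$ |
| $E_1$ | $b_0\notin J$ and $I\cap C\ne\emptyset$ |
| $E_2^i$, for $1\le i\le r+1$ | $b_0\in J$, $b_i\in J$ and $I\cap B_i=\emptyset$ |
| $E_3^i$, for $1\le i\le r$ | $b_0\in J$, $b_i\notin J$ and $I\cap P_i\ne\emptyset$ |
| $E_4$ | none of the above |

**Step 1.** *Each of the $2r+2$ classes $E_1,E_2^i,E_3^i$ has mass at most $2(r+2)k/L$.*

We draw several independent versions of some components of the seed, and share the remaining components.

- For $E_1$, draw $L$ versions of $S$.
- For $E_2^i$, draw $L$ versions of $(S,b_0)$ and $L$ versions of $b_i$.
- For $E_3^i$, draw $L$ versions of $(S,b_0)$ and $L$ versions of $(c_i,\dots,c_r,b_{i+1},\dots,b_{r+1})$.

Taking all combinations gives $\nu=L$ seeds in the first case and $\nu=L^2$ seeds in the other two. Let $z^*$ be the entrywise maximum of their patterns, with one exception: for $E_3^i$, take the entrywise minimum in column $b_i$.

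The pattern $z^*$ is a cover. This needs checking only for $E_3^i$. There, a point outside $P_{i-1}$ lies in one of the shared sets $B_1,\dots,B_{i-1}$. A point of $P_{i-1}$ containing no version of $c_i$ lies in column $b_i$. A point of $P_{i-1}$ containing some version of $c_i$ lies in one of the sets $B_{i+1},\dots,B_{r+1}$ of that version.

For $E_1$ the pattern $z^*$ has at most $r+2$ nonempty columns, and otherwise it has at most $(r+2)L$. So in all cases $f(z^*)/\nu\le(r+2)k/L$.

For a given seed, call a color or position *foreign* if it was drawn in a version that this seed does not use. Let $E^*$ consist of the crosses in the seed's class such that no point of $I$ contains a foreign color and $J$ contains no foreign position. We check the three conditions of Lemma 4.1.

(a) The unused versions are independent of the seed, and the points of $I$ contain at most $Dk$ colors. So a given cross is discarded with probability at most

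$$\frac{L(\gamma+r)Dk+L(r+2)D}{h}\le\frac12.$$

(b) Consider an entry at which $z^*$ differs from the pattern of the seed.

- For $E_1$, its column is $b_0$ and its row contains a foreign color.
- For $E_2^i$, its column is foreign, and its row contains a foreign color or belongs to $B_i$.
- For $E_3^i$, its column is foreign or equals $b_i$, and its row contains a foreign color.

In each case, for $(I,J)\in E^*$, the row is outside $I$ and the column is outside $J$.

(c) Suppose that a cross lies in $E^*$ for two of the seeds. For $E_1$, some point of $I$ contains a color from the first seed's $S$, and this color is foreign to the second seed. For $E_2^i$ and $E_3^i$, the condition $b_0\in J$ forces the two seeds to use the same version of $(S,b_0)$. They also use the same version of the other component. For $E_2^i$ this is because $b_i\in J$, and for $E_3^i$ it is because some point of $I$ contains $c_i$. In every case we have a contradiction.

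Lemma 4.1 now gives the stated bound.

**Step 2.** *The mass of $E_4$ is at least $\mathbb E\,\alpha(C)-\zeta$.*

Emptying column $b_0$ leaves a cover $z^0$, which agrees with $z$ on every cross in $E_0$. Thus

$$w(E_0,z)=w(E_0,z^0)\le f(z^0)=f(z)-\alpha(C).$$

So the crosses outside $E_0$ contribute at least $\alpha(C)$ to $f(z)$. Take expectations and apply Step 1.

**Step 3.** *Every cross in $E_4$ has $b_r\notin J$, $b_{r+1}\notin J$ and $I\cap P_r=\emptyset$.*

Such a cross has $b_0\in J$. Suppose that $b_r\in J$. Since the cross is not in $E_2^r$, the set $I$ meets $B_r$, and hence meets $P_i$ for all $i<r$. Since the cross is in no class $E_3^i$, all of $b_1,\dots,b_r$ lie in $J$. Since it is in no class $E_2^i$, the set $I$ meets each of the disjoint sets $B_1,\dots,B_r$. Then $|I|\ge r$ and $|J|\ge r+1$, which is impossible for a small cross.

So $b_r\notin J$. As the cross is not in $E_3^r$, we get $I\cap P_r=\emptyset$. As it is not in $E_2^{r+1}$, we get $b_{r+1}\notin J$.

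**Step 4.** For $c\in S$, obtain $z^c$ from $z$ by replacing column $b_r$ with $\{p\in P_{r-1}:c\notin p\}$ and emptying column $b_{r+1}$. Every point containing $c$ belongs to $C$, so $z^c$ is a cover. Moreover,

$$f(z^c)\le r+\alpha(C)-\theta.$$

Each entry at which $z$ and $z^c$ differ lies in column $b_r$ or $b_{r+1}$, and its row belongs to $P_r$ or contains $c$. By Step 3, the two patterns agree on a given cross of $E_4$ for all but at most $Dk$ choices of $c$. Averaging over $c\in S$ gives

$$\Big(1-\frac{Dk}{\gamma}\Big)\,w(E_4,z)\ \le\ r+\alpha(C)-\theta.$$

Take expectations, and use Step 2 together with $\alpha(C)\le k$. The result is $\theta\le r+Dk^2/\gamma+\zeta$, contrary to (5). This proves Proposition 4.2. ■

*Proof of Theorems 1.2(b) and 1.1.* Set $r=t-1$ and $\theta=\rho k$, so that $r<\theta\le k$. Take $D$ as in Theorem 3.4. For large $h$ we have $q,s>D$, and Proposition 4.2 supplies the remaining hypothesis of that theorem. The inequalities (2) have coefficients in $\{0,\dots,k\}$ and right-hand side $k$. So Theorem 3.4 gives Theorem 1.2(b).

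Theorem 1.1 follows from Theorem 1.2 with $t=k$ and $\rho=1$, taking $m=n$ for the lower bound. ■

### 4.3 Applications to Chvátal–Gomory cuts

Now let $G$ be any set of $rh+1$ points, and use the weight function

$$\alpha(B)=\lceil|B|/h\rceil. \tag{6}$$

Inequality (2) is then the rank-one cut with multiplier $1/h$ on each chosen row. Its right-hand side is $r+1$.

**Proposition 4.3** *Fix $r,D$ and $r<\theta\le r+1$. For all large $h$, with $s=(r+2)h$ and $\alpha$ as in (6), the function $f$ has no certificate.*

*Proof.* Put $k=r+1$, so that again $\alpha\le k$. Choose $L$ such that $\zeta=4(r+2)^2k/L<\theta-r$, and let $\beta=1/(8DL)$. Suppose that a certificate exists. Below, $o(1)$ refers to $h\to\infty$ and is uniform over certificates.

The seed has three independent parts:

- positions $b_0,\dots,b_{r+1}$, chosen as before;
- a uniform ordered partition of $G$ into sets $B_1,\dots,B_r$ of size $h$ and a singleton $B_{r+1}=\{p\}$;
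- a set $C$ containing each point independently with probability $\beta$.

Define $z$ and the classes of crosses as in Section 4.2.2, with every $P_i$ in the table replaced by $\{p\}$. Write $Z_i=B_i\cup\{p\}$ for $1\le i\le r$. Given $Z_i$, the other parts of size $h$, the set $C$ and the positions, the point $p$ is uniform in $Z_i$.

**Steps 1 and 2.** Use the same superpositions, with versions of $C$ in place of versions of $S$. For $E_3^i$, share $Z_i$ and the other parts of size $h$, and let the second resampled component be $(p,b_{r+1})$, with $B_i=Z_i\setminus\{p\}$. Column $b_i$ of $z^*$ is then $Z_i$ with all versions of $p$ removed. Each removed point lies in its own version of column $b_{r+1}$, so $z^*$ is a cover. The bound on $f(z^*)/\nu$ is unchanged.

Call a point foreign if it belongs to an unused version of $C$ or equals an unused version of $p$. Keep a cross if $I$ has no foreign point and $J$ has no foreign position. A given cross is discarded with probability at most $LD\beta+3LD/h\le1/2$. Conditions (b) and (c) of Lemma 4.1 hold for the same reasons as before, with foreign points in place of points containing a foreign color. Step 2 is unchanged. Hence the mass of $E_4$ is at least

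$$\mathbb E\,\alpha(C)-\zeta\ \ge\ 1-\zeta-o(1). \tag{7}$$

**Step 3.** A cross in $E_4$ has $b_0\in J$. If it also had $b_1,\dots,b_r\in J$, then $I$ would meet each of $B_1,\dots,B_r$ and the cross would not be small. So $b_i\notin J$ for some $i\in[r]$. Since the cross is in neither $E_3^i$ nor $E_2^{r+1}$, it follows that $p\notin I$ and $b_{r+1}\notin J$.

**Step 4.** Say that a small cross has *index* $i$ if $i$ is the least element of $[r]$ with $b_i\notin J$. Let $y_i(\omega)$ be the part of $w(E_4,z(\omega))$ that comes from crosses of index $i$. Then $\sum_iy_i=w(E_4,z)$ and $0\le y_i\le f(z)\le2r+2$.

Let $z^-(\omega)$ be $z(\omega)$ with column $b_{r+1}$ emptied. Let $g_i(\omega)$ be the sum of $w_\chi(z^-(\omega))$ over all small crosses of index $i$. If $p\in C$, then $z^-$ is a cover, and so

$$\sum_{i=1}^rg_i(\omega)\le r+\alpha(C)-\theta. \tag{8}$$

Fix $i$. For $p'\in Z_i$, let $\omega^{p'}$ be the seed obtained by replacing $(B_i,B_{r+1})$ with $(Z_i\setminus\{p'\},\{p'\})$. The patterns $z(\omega)$ and $z^-(\omega^{p'})$ differ only at entries in $\{p,p'\}\times\{b_i,b_{r+1}\}$. By Step 3, they agree on every cross of $E_4$ of index $i$ for which $p'\notin I$. Therefore

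$$\sum_{p'\in Z_i\cap C}g_i(\omega^{p'})\ \ge\ \big(|Z_i\cap C|-D\big)\,y_i(\omega).$$

Because $p$ is conditionally uniform in $Z_i$, the left side has expectation $(h+1)\beta\,\mathbb E[g_i\mid p\in C]$. The variable $|Z_i\cap C|$ has mean $(h+1)\beta$ and standard deviation $O(\sqrt h)$, and $y_i$ is bounded. Dividing by $(h+1)\beta$, we obtain

$$\mathbb E[g_i\mid p\in C]\ \ge\ \mathbb E\,y_i-o(1).$$

Since $\beta r\le1/8$, we also have $\mathbb E[\alpha(C)\mid p\in C]=1+o(1)$. Summing over $i$ and using (7) and (8) gives

$$r+1-\theta\ \ge\ 1-\zeta-o(1).$$

For large $h$ this contradicts $\zeta<\theta-r$. ■

*Proof of Theorem 1.3.* For the lower bound, take $r=t-1$ and $\theta=t/(1+\varepsilon)$. We have $r\ge1$ because $\varepsilon<1$, and $\theta>r$ because $r\varepsilon<1$. Now apply Proposition 4.3 and Theorem 3.4.

For the upper bound we follow the argument of [BZ06], using the formulation $K_t$ with $x_0=1$. Let $a^Tx\ge a_0$ be the cut with multipliers $\lambda\ne0$. If $a_0\le t$, its pitch is at most $t$, and Lemma 2.1 shows that it is implied exactly. If $a_0\ge t+1$, then $K_t\subseteq K_1$ gives

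$$a^Tx\ \ge\ \lambda^Te\ >\ a_0-1\ \ge\ \frac{t}{t+1}\,a_0\ \ge\ \frac{a_0}{1+\varepsilon}.$$

For $m\le n$, this formulation has size $O(m^{t-1}n^t)$. ■

## 5 Future work

Our lower bounds use one identity column for each row, and this is the reason for assuming $m\le n$. For $m>n$, repeating rows gives the lower bound $\Omega(n^{2t-1})$, while Section 2.1 gives the upper bound $O(m^tn^{t-1})$. We have not closed this gap.

The hard instances are random: by Lemma 3.5, almost every choice of $R$ works. It would be interesting to find explicit instances, and to determine how the constants behave when $k$ grows with $n$.

Finally, the results concern linear formulations only. They leave open whether a semidefinite formulation can imply all inequalities of pitch at most $k$ with an exponent below $2k-1$.
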